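# What the phase shifts leave undetermined in time-reversal invariant chaotic scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is known about a chaotic S-matrix once all its eigenphases are known at all energies. The Hamiltonian is a real symmetric $N\times N$ matrix with an orthogonally invariant density, coupled to $M$ equivalent channels, $2\le M\le N-2$. Almost surely the eigenphases define a Riemann surface of genus $g=(M-1)(N-M-1)$, and they are shared by exactly $2^g$ S-matrices of the model, up to constant rotations of the channels. We prove that the conditional probabilities of these S-matrices are proportional to fourth powers of theta constants. We also find the joint distribution of the complete set of eigenphase curves, which contains the Siegel theta series of the lattice $D_4$. For the Gaussian Orthogonal Ensemble and fixed $M$, even the likeliest candidate typically has a probability exponentially small in $N$.

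---

A unitary scattering matrix carries two kinds of information: its eigenvalues $e^{i\theta_a(E)}$, which define the phase shifts, and its eigenvectors, which describe the mixing of the channels. In Dyson's circular ensembles the two are independent. As functions of the energy, however, they are tied together by analyticity.

For chaotic systems the energy dependence is usually studied with a random Hamiltonian [1]. In this framework Fyodorov and Sommers [2] found the correlation of phase shift densities at two energies, and from it the distribution of $\partial\theta_a/\partial E$, for broken time-reversal symmetry (TRS). These results were later extended to preserved TRS [3], and the distribution of the time-delay matrix at ideal coupling was obtained in [4]. A recent review is [5]. These works describe the phase shifts at one or two energies at a time.

Suppose instead that the entire curves $\theta_a(E)$ are given. Which S-matrices can have produced them, and with what probabilities? And how are the curves themselves distributed? We answer both questions for spinless systems with TRS and equivalent channels, exactly at finite $N$.

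The deterministic side of the problem has a long history. Transformations that change the mixing and preserve the eigenphases are known in potential scattering [6]. In algebraic geometry, symmetric determinantal equations of a plane curve correspond to its theta characteristics [7]. The real definite ones were described by Dubrovin, Vinnikov and Helton [8], and a smooth plane curve that has any has $2^g$ of them [9]. Our enumeration of the S-matrices adapts this theory and the spectral correspondence of [10].

To our knowledge, no probabilities have been attached to these solutions. They follow from the Jacobian identity (12) below. It is a relative of Thomae's formula [11], and its last step follows the modern proof of Klein's formula for plane quartics [12].

We use the representation of [2],

$$
S(E)=\frac{1-iK(E)}{1+iK(E)},\qquad K(E)=\pi W^T(E-H)^{-1}W. \tag{1}
$$

The following assumptions hold throughout. The matrix $H$ is real symmetric, with a probability density $\rho(H)$ that depends only on its spectrum. The fixed real $N\times M$ matrix $W$ satisfies $\pi W^TW=\gamma 1_M$ with a given $\gamma>0$. Both $M$ and $n=N-M$ are at least $2$. We identify $S(E)$ with $OS(E)O^T$ for any constant orthogonal $O$.

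By invariance we may let $W$ couple the first $M$ basis states. Diagonalizing the two diagonal blocks of $H$ then gives

$$
H=\begin{pmatrix}\alpha&B\\ B^T&\epsilon\end{pmatrix},\qquad \alpha_1<\dots<\alpha_M,\quad \epsilon_1<\dots<\epsilon_n. \tag{2}
$$

With the signs of the basis vectors chosen at random, $(\alpha,\epsilon,B)$ has the density $C_{N,M}\,\rho(H)\Delta(\alpha)\Delta(\epsilon)$, where $\Delta$ is the Vandermonde product and $C_{N,M}$ is a constant. Let $b_j$ be the columns of $B$. Then

$$
\gamma K^{-1}(z)=z-\Sigma(z),\qquad \Sigma(z)=\alpha+\sum_{j=1}^n\frac{b_jb_j^T}{z-\epsilon_j}. \tag{3}
$$

Hence two matrices (2) with nonzero $b_j$ give the same S-matrix exactly when they differ by the signs of rows and columns of $B$.

The eigenvalues of $\Sigma(E)$ are $y_a=E+\gamma\cot(\theta_a/2)$. Put $f(y)=\prod_i(y-\alpha_i)$, $h(z)=\prod_j(z-\epsilon_j)$ and $Y=\mathrm{diag}(y1_M,z1_n)-H$. Expansion in minors and partial fractions gives

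$$
F(y,z):=\det Y=h(z)\prod_a\big(y-y_a(z)\big)=f(y)h(z)\Big[1-\sum_{i,j}\frac{c_{ij}}{(y-\alpha_i)(z-\epsilon_j)}\Big]. \tag{4}
$$

The $c_{ij}$ are polynomials in $B$, with

$$
c_{ij}=B_{ij}^2+O(B^4),\qquad \sum_i c_{ij}=\|b_j\|^2. \tag{5}
$$

The $\alpha_i$ are the limits of the $y_a$ at infinity, and the $\epsilon_j$ are their poles. Thus *knowing the phase shifts at all energies is equivalent to knowing $(\alpha,\epsilon,c)$*. These data fix $\rho(H)$, since $\det(z-H)=F(z,z)$. The problem is therefore to find the preimages of the map $B\mapsto c$ and its Jacobian

$$
J(B)=\det(\partial c_{ij}/\partial B_{kl}).
$$

Fix $\alpha$ and $\epsilon$, allow $c$ to be complex, and let $\mathcal C\subset\mathbb P^1\times\mathbb P^1$ be the curve $F=0$. Its points at infinity are $P_i=(\alpha_i,\infty)$ and $Q_j=(\infty,\epsilon_j)$. They are always smooth, with local coordinates $1/z$ and $1/y$ respectively.

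The difference $fh-F$ is an arbitrary polynomial of bidegree at most $(M-1,n-1)$. A singularity at a given finite point therefore imposes three independent affine conditions on $c$. The pairs consisting of $c$ and a singular point thus form an irreducible variety of dimension $Mn-1$, whose projection to $c$-space is proper.

At $c=0$ the curve consists of $N$ lines with nodes $(\alpha_i,\epsilon_j)$. For small $c$, the critical value of $F$ near such a node is $-f'(\alpha_i)h'(\epsilon_j)c_{ij}+O(c^2)$. The singular curves are consequently the zeros of one irreducible polynomial, the discriminant, which we can normalize by

$$
\mathcal D(c)=\prod_{i,j}c_{ij}+\text{terms of higher degree}. \tag{6}
$$

By (5), $\mathcal D(c(B))\neq0$ almost surely. In that case $\mathcal C$ is smooth and irreducible, of genus $g=(M-1)(n-1)$. A basis of holomorphic differentials is

$$
\omega_{ij}=\Big(\frac1{y-\alpha_i}-\frac1{y-\alpha_M}\Big)\Big(\frac1{z-\epsilon_j}-\frac1{z-\epsilon_n}\Big)\frac{fh\,dz}{F_y},\qquad i<M,\ j<n.
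$$

We recall some classical facts [13,14]. Choose canonical cycles $\mathsf a_k,\mathsf b_k$, with normalized holomorphic differentials $\nu_k$ and period matrix $\tau$. Let $\mathcal A$ be the $g\times g$ matrix of the periods $(2\pi i)^{-1}\oint_{\mathsf a_k}\omega_{ij}$. For $e=\tau\delta'+\delta''$ with real $\delta',\delta''$, set

$$
\vartheta(e)=\sum_{m\in\mathbb Z^g}\exp(i\pi\, m\cdot\tau m+2\pi i\,m\cdot e),\qquad \|\vartheta\|(e)=\exp(-\pi\,\delta'\cdot\mathrm{Im}\,\tau\,\delta')\,|\vartheta(e)|.
$$

The function $\|\vartheta\|$ is periodic under $\mathbb Z^g+\tau\mathbb Z^g$. At a half-period it is the modulus of the theta constant $\vartheta[\delta]$, which vanishes when $4\delta'\cdot\delta''$ is odd.

The line bundles of degree $g-1$ can be labelled $L_e$, so that $L_e\otimes L_{-e}$ is the canonical bundle $\mathcal K$. The bundle $L_e$ has a nonzero holomorphic section exactly on the divisor $\Theta$ of $\vartheta$, which is reduced and irreducible in the Jacobian. For $e\notin\Theta$, a section whose only pole is a simple one at $q$ is a multiple of the Szegő kernel

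$$
\mathcal S_e(p,q)=\frac{\vartheta(e+p-q)}{\vartheta(e)\,\mathcal E(p,q)}. \tag{7}
$$

Here $\mathcal E$ is the prime form, and points stand for their Abel images.

The calculation has four steps: 1) to label the matrices with given $F$ by line bundles; 2) to pick out the real ones; 3) to compare their Jacobians; 4) to find the factor common to all of them. The first two steps are known in substance [8–10], and we prove them in the form needed here.

**1)** Call a complex matrix *admissible* if it has the form (2), with $B^T$ replaced by an arbitrary block $B'$, and satisfies $\det Y=F$. The graph of its nonzero off-diagonal entries is connected, because $F$ is irreducible. On $\mathcal C$ we have

$$
\mathrm{adj}\,Y\,\frac{dz}{F_y}=\begin{pmatrix}1\\ (z-\epsilon)^{-1}B'\end{pmatrix}\Pi\,\begin{pmatrix}1& B(z-\epsilon)^{-1}\end{pmatrix}dz, \tag{8}
$$

where $\Pi$ is the spectral projector of $\Sigma(z)=\alpha+B(z-\epsilon)^{-1}B'$ for the eigenvalue $y$.

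By smoothness, the left side of (8) is holomorphic and of rank one at every finite point. At $P_i$ it has a double pole, whose leading term is $dz$ in the diagonal entry $i$. Since $dz/F_y=-dy/F_z$, the same holds at $Q_j$, with $-dy$ in the diagonal entry $M+j$.

We can therefore factor (8) as $\psi\chi^T$, where $\psi=(u,v)$ and $\chi=(\tilde u,\tilde v)$ are vectors of meromorphic sections of line bundles $L$ and $\mathcal K L^{-1}$, each without common zeros. The only pole of $u_i$ or $\tilde u_i$ is a simple one at $P_i$. The only pole of $v_j$ or $\tilde v_j$ is a simple one at $Q_j$.

Let $s$ be a holomorphic section of $L$. The residue theorem for $s\tilde u_i$ gives $s(P_i)=0$ for all $i$, so $zs$ is holomorphic too. Multiplication by $z$ has no eigenvector, hence $H^0(L)=0$. The same argument applies to $\mathcal KL^{-1}$. By Riemann–Roch, $L=L_e$ with $e\notin\Theta$.

Conversely, given $e\notin\Theta$, put $u_i=\mathcal S_e(\cdot,P_i)$ and $v_j=\mathcal S_e(\cdot,Q_j)$. Comparing poles gives unique coefficients such that

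$$
(y-\alpha_i)u_i=\sum_jB_{ij}v_j,\qquad (z-\epsilon_j)v_j=\sum_iB'_{ji}u_i .
$$

The resulting $\det Y$ vanishes on $\mathcal C$ and has the bidegree and leading coefficient of $F$, so it equals $F$. The bundle of this matrix is $L_e$, since common zeros of the $u_i,v_j$ would lower its degree below $g-1$.

Admissible matrices modulo diagonal conjugation are thus in bijection with the points $e\notin\Theta$, and transposition acts by $e\mapsto-e$. If $H^T=dHd^{-1}$ with $d$ diagonal, then $d^{1/2}Hd^{-1/2}$ is symmetric. By connectedness of the graph, two diagonally conjugate symmetric matrices differ only by signs, and two Hermitian ones only by phases. So each half-period outside $\Theta$ corresponds to one class of $2^{N-1}$ complex symmetric matrices. This class is real precisely when the half-period also corresponds to a Hermitian matrix.

**2)** Now let $F$ come from a real $B$, and let $\sigma$ be complex conjugation on $\mathcal C$. All points above real $z$ are real. Hence $\mathcal C$ is the double of the connected bordered surface $\mathcal C_+=\{\mathrm{Im}\,z\ge0\}$, and $H_1(\mathcal C_+)\cong\mathbb Z^g$.

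Since $\sigma$ reverses intersection numbers, the cycles with $\sigma x=-x$ form a primitive isotropic sublattice of rank $g$. It lies in the kernel of the folding map $H_1(\mathcal C)\to H_1(\mathcal C_+)$, and by comparing ranks it is the whole kernel. *For curves coming from real $B$ we always take the $\mathsf a_k$ to be a basis of this sublattice.* The flat unitary line bundles pulled back from $\mathcal C_+$ are then those with trivial holonomy along the $\mathsf a_k$. They act on the $L_e$ by real shifts of $e$.

Let $\mathcal T$ be the set of $e$ that correspond to Hermitian admissible matrices. For such a matrix we can take $\chi(p)=\overline{\psi(\sigma p)}$. Then (8) gives an isomorphism $L\otimes\overline{\sigma^*L}\to\mathcal K$ that sends $\sum_i|u_i|^2$ to $dz$ on the real locus.

For the quotient $\Lambda$ of two such bundles we obtain a holomorphic trivialization of $\Lambda\otimes\overline{\sigma^*\Lambda}$ that is positive on the real locus. Give $\Lambda$ its flat unitary connection. Holomorphic sections of flat unitary line bundles are parallel. After rescaling we thus have a parallel isometry $\sigma^*\Lambda\to\Lambda$ equal to the identity on the real locus, so $\Lambda$ is pulled back from $\mathcal C_+$. Therefore $\mathcal T$ lies in one coset of $\mathbb R^g/\mathbb Z^g$.

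The set $\mathcal T$ is compact, because $\sum|B_{ij}|^2=\sum c_{ij}$. It is also open in the coset. Indeed, every $L$ in the coset satisfies $\overline{\sigma^*L}\cong\mathcal KL^{-1}$. Near a point of $\mathcal T$, choose $H$ continuously and Hermitian at that point. Then $H^\dagger=dHd^{-1}$ for a unique diagonal $d$ with $d_1=1$. This $d$ is close to $1$, and it is real by uniqueness. Thus $d^{1/2}Hd^{-1/2}$ is Hermitian.

So $\mathcal T$ is the whole coset. It contains the half-period of the original real matrix, and is therefore $\tau\delta'+\mathbb R^g$ with $\delta'\in\{0,\frac12\}^g$. If $\delta'$ were nonzero, $\mathcal T$ would contain an odd half-period, where $\vartheta$ vanishes. We conclude that

$$
\mathcal T=\mathbb R^g/\mathbb Z^g, \tag{9}
$$

and that the real symmetric solutions are the $2^g$ points $e=\eta/2$, $\eta\in\{0,1\}^g$. By (8), their S-matrices are

$$
S^{\eta}_{ik}(E)=\sum_{a=1}^M e^{i\theta_a(E)}\,\frac{u_iu_k}{dz}\bigg|_{(y_a(E),E)}, \tag{10}
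$$

where $u_i$ is the multiple of $\mathcal S_{\eta/2}(\cdot,P_i)$ with $u_i^2\sim dz$ at $P_i$.

We also need that $\vartheta>0$ on $\mathbb R^g$. We have $\sigma\mathsf b_k=\mathsf b_k+\sum_lG_{kl}\mathsf a_l$ with integer $G$, and hence $\tau+\bar\tau=-G$. A cycle meets its conjugate in conjugate pairs of points and in its crossings of the real locus. The latter are even in number, since the real locus separates $\mathcal C$. So the diagonal of $G$ is even, and $\vartheta$ is real on $\mathbb R^g$. It has mean $1$ there and, by (9), no zeros.

**3)** We return to an arbitrary smooth complex $\mathcal C$. We first show that for every $e\notin\Theta$ the $Mn$ products $u_iv_j$ are linearly independent.

Suppose that $u^TXv\equiv0$, and put

$$
\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad V=\mathrm{diag}(1_M,0),\qquad A(t)=H+tV.
$$

The eigenvectors of $A(t)$ are the $\psi(p)$ with $z-y=t$. The eigenspaces are one-dimensional, so $A(t)$ has a cyclic vector $x$ for every $t\in\mathbb C$.

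The map $Z\mapsto ZA-A^TZ$ takes antisymmetric matrices to symmetric ones, and it is injective for every $t$ [15]. Indeed, $ZA=A^TZ$ implies $(A^kx)^TZA^lx=x^TZA^{k+l}x$, which makes $Z$ symmetric.

For all but finitely many $t$ the spectrum of $A(t)$ is simple, as one sees from $t\to\infty$. A dimension count then shows that the image consists of all quadratic forms vanishing on the eigenvectors. Thus

$$
\hat X=Z(t)A(t)-A(t)^TZ(t)
$$

with $Z(t)$ rational and antisymmetric. Injectivity excludes finite poles, so $Z$ is a polynomial.

If $Z\ne0$, let $Z_kt^k$ be its leading term. The coefficient of $t^{k+1}$ gives $[Z_k,V]=0$, so $Z_k$ is block diagonal. The diagonal blocks of the coefficient of $t^k$ show that the blocks of $Z_k$ commute with $\alpha$ and $\epsilon$. Then $Z_k$ is diagonal and antisymmetric, a contradiction. Hence $Z=0$ and $X=0$.

The products $u_iv_j$ are therefore a basis of $H^0\big(L_e^2(\sum P_i+\sum Q_j)\big)$, whose dimension is $g-1+N=Mn$. No nonzero polynomial of bidegree at most $(M-1,n-1)$ vanishes on $\mathcal C$. We can thus choose finite points $p_1,\dots,p_{Mn}\in\mathcal C$ such that these polynomials are determined by their values there. With lifts and local coordinates fixed, define

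$$
\Phi(e)=\det\big[\mathcal S_e(p_k,P_i)\,\mathcal S_e(p_k,Q_j)\big]_{k,(ij)}.
$$

A shift of $e$ by $m+\tau m'$ multiplies $\Phi$ by $\exp(-2\pi i\,m'\cdot x_0)$, where $x_0=2\sum p_k-n\sum P_i-M\sum Q_j$. So $\|\Phi\|(e)=|\exp(2\pi i\,\delta'\cdot x_0)\Phi(e)|$ is periodic.

Write $L_e^2(\sum P_i+\sum Q_j-\sum p_k)=L_{2e+e_0}$ with a constant $e_0$. The determinant of evaluation of a basis of sections at the $p_k$ is the standard local equation of the theta divisor at this bundle [14, Ch. IV]. Outside $\Theta$, the functions $\Phi(e)$ and $\vartheta(2e+e_0)$ therefore have the same zeros, with multiplicities.

Their ratio has some pole order $r\in\mathbb Z$ along the irreducible divisor $\Theta$. The function

$$
\ln\|\Phi\|(e)-\ln\|\vartheta\|(2e+e_0)+r\ln\|\vartheta\|(e)
$$

is then smooth and periodic. It differs from $(4-r)\pi\,\delta'\cdot\mathrm{Im}\,\tau\,\delta'$ by a pluriharmonic function. Its Laplacian integrates to zero over the torus, so $r=4$ and the function is constant:

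$$
\|\Phi\|(e)=\mathrm{const}\cdot\frac{\|\vartheta\|(2e+e_0)}{\|\vartheta\|(e)^4}. \tag{11}
$$

The numerator takes the same value at all half-periods.

Now let $H$ be complex symmetric, with half-period $e$, and take $\chi=\psi$. The components of $\psi$ are constant multiples of $\exp(2\pi i\,\delta'\cdot(p-R))\,\mathcal S_e(p,R)$, where $R=P_i$ or $Q_j$. Products of two such kernels are single-valued differentials in $p$. The moduli of the constants are fixed by $u_i^2\sim dz$ and $v_j^2\sim-dy$, and do not depend on the half-period.

On $\mathcal C$, eq. (8) gives $\partial F/\partial B_{ij}=-2u_iv_jF_y/dz$. Linear independence shows that $J\ne0$. Evaluation at the $p_k$ shows that $|J|$ is $\|\Phi\|(e)$ times a factor independent of the half-period. By (11), the product $|J|\,|\vartheta[\delta]|^4$ is the same for all symmetric admissible matrices.

**4)** Consider

$$
\Psi(c)=|J|^2\,|\vartheta[\delta]|^8\,|\det\mathcal A|^{-4}.
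$$

Every curve has a nonzero theta constant, so step 3 defines $\Psi$ on the whole set $\{\mathcal D\ne0\}$. By the transformation law of theta constants, it does not depend on the cycles. Since $J\ne0$, the matrix $B$ is locally a holomorphic algebraic function of $c$. Thus $\Psi$ is locally the modulus of the nonvanishing holomorphic function $\varphi=J^2\vartheta[\delta]^8(\det\mathcal A)^{-4}$.

We use the algebraicity of modular forms [12]: if $\mathfrak f$ is a Siegel modular form of weight $k$, then $\mathfrak f(\tau)(\det\mathcal A)^{-k}$ is a regular function on the base of any algebraic family of smooth curves with an algebraic basis of differentials. The elementary symmetric functions of the $\vartheta[\delta]^8$ are such forms. Hence $\varphi$ is algebraic.

A germ of $\varphi$ is determined by $\Psi$ up to a constant phase, so it continues along every path in $\{\mathcal D\neq0\}$. It has finitely many branches, which must then differ by roots of unity. Some power of $\varphi$ is therefore a rational function without zeros or poles in $\{\mathcal D\ne0\}$. As $\mathcal D$ is irreducible, $\Psi$ is a constant times a power of $|\mathcal D|$.

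To find the constant and the power, take $B=tB_0$ with $B_0$ real and without zero entries, and let $t\to0$. The curve degenerates to $N$ lines, joined by necks at the nodes. For the $\mathsf a$-cycles choose small fixed circles around $\epsilon_j$ on the sheets $y\approx\alpha_i$, with $i<M$ and $j<n$. They satisfy $\sigma x=-x$, they are disjoint, and their complement is connected. So they form a basis of the kind used in step 2.

Taking residues gives $\mathcal A\to1$. All $\mathsf a$-cycles are pinched, so the smallest eigenvalue of $\mathrm{Im}\,\tau$ diverges and $\vartheta(\eta/2)\to1$. Finally, (5) and (6) give $J\sim\prod(2B_{ij})$ and $\mathcal D\sim\prod B_{ij}^2$. Hence $\Psi=4^{Mn}|\mathcal D|$, which is our basic identity.

*For every complex $B$ with $\mathcal D(c)\ne0$, and with $\delta$ the characteristic of its half-period,*

$$
|J(B)|\;|\vartheta[\delta]|^4=2^{Mn}\,|\mathcal D(c)|^{1/2}\,|\det\mathcal A|^2. \tag{12}
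$$

The statistical consequences follow by changing variables from $B$ to $c$. The density $\rho\,\Delta(\alpha)\Delta(\epsilon)$ is the same at all preimages of $c$, so each preimage has a weight proportional to $1/|J|$. Each S-matrix accounts for $2^{N-1}$ preimages. This answers the first question.

*For almost every set of phase shift curves, the possible S-matrices are the $2^g$ functions (10), and their conditional probabilities are*

$$
w_\eta=\frac{\vartheta(\eta/2)^4}{2^g\,\mathcal Z(\tau)},\qquad 
\mathcal Z(\tau)=\sum_{x_1,\dots,x_g\in D_4}\exp\Big(i\pi\sum_{k,l}\tau_{kl}\,x_k\cdot x_l\Big). \tag{13}
$$

Here $D_4$ is the lattice of vectors in $\mathbb Z^4$ with even coordinate sum. To check the normalization, expand $\vartheta(\eta/2)^4$ as a sum over $m_1,\dots,m_4\in\mathbb Z^g$. Summation over $\eta$ keeps the terms with $m_1+\dots+m_4\in2\mathbb Z^g$, each with a factor $2^g$. The probabilities (13) depend on the data only through the period matrix, and they are the same for every invariant density $\rho$.

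Summing the weights, and using $Mn=g+N-1$, answers the second question.

*The parameters of the complete set of phase shift curves have the joint density*

$$
\mathcal P(\alpha,\epsilon,c)=C_{N,M}\,\rho\;\Delta(\alpha)\Delta(\epsilon)\,\frac{\mathcal Z(\tau)}{|\mathcal D(c)|^{1/2}\,|\det\mathcal A|^{2}} \tag{14}
$$

*on the set of real data for which $F(y,z)\neq0$ whenever $\mathrm{Im}\,y>0$ and $\mathrm{Im}\,z>0$. The density vanishes elsewhere.*

Only the support remains to be checked. The condition is necessary, because $\mathrm{Im}\,Y>0$ in that region. Conversely, a real polynomial of degree $N$ without zeros there equals $\pm\det(yA_1+zA_2+A_3)$, with real symmetric $N\times N$ matrices and $A_1,A_2\ge0$ [16]. The leading form of $F$ is $y^Mz^n$, so a congruence turns $A_1,A_2$ into complementary coordinate projectors. This yields (2).

For the Gaussian Orthogonal Ensemble (GOE), the factor $\rho$ in (14) is proportional to

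$$
\exp\Big[-\frac N4\Big(\sum_i\alpha_i^2+\sum_j\epsilon_j^2+2\sum_{i,j} c_{ij}\Big)\Big].
$$

In the limit of step 4, the last fraction in (14) becomes the Porter–Thomas product $\prod c_{ij}^{-1/2}$, and the $2^g$ candidates become equally likely.

The smallest case can be checked by hand. Take $M=n=2$, $\alpha_2-\alpha_1=\epsilon_2-\epsilon_1=1$, and all $c_{ij}$ equal to $a\in(0,\frac14)$. Here $c_{ij}=B_{ij}^2-(-1)^{i+j}(\det B)^2$. The two real solutions are

$$
\sqrt a\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \begin{pmatrix}\sqrt{a+4a^2}&\sqrt{a-4a^2}\\-\sqrt{a-4a^2}&\sqrt{a+4a^2}\end{pmatrix},
$$

with $|J_1|=16a^2$ and $|J_2|=16a^2(1-16a^2)$. Their odds are $(1-16a^2):1$. A third, non-real solution has $(\det B)^2=\frac14$ and $|J_3|=1-16a^2$. These values satisfy $|J_2|^{-1}=|J_1|^{-1}+|J_3|^{-1}$, as (12) and Jacobi's identity $\vartheta_3^4=\vartheta_4^4+\vartheta_2^4$ require.

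In this example one candidate takes almost all the weight as $a\to\frac14$. The count $2^g$ alone therefore does not show that the S-matrix is hard to guess. For large Gaussian systems this follows from (13).

*Let $H$ belong to the GOE and fix $M\ge2$. For every $\zeta>0$ there is $\kappa>0$ such that, for all sufficiently large $N$,*

$$
\mathrm{Prob}\Big(\max_\eta w_\eta\le e^{-\kappa N}\Big)\ge1-\zeta. \tag{15}
$$

The idea of the proof is that a weakly coupled level $\epsilon_j$ supplies a direction in which $\ln\vartheta$ varies by a bounded amount.

Rescale $H$ so that the $B_{ij}$ are standard normal, which does not change the $w_\eta$. The $B_{ij}$ are independent of each other and of $\alpha,\epsilon$, which we fix. Put

$$
s_j^2=\sum_{l\ne j}\frac1{(\epsilon_j-\epsilon_l)^2},\qquad R_j=\sum_{l\ne j}\frac{\|b_l\|^2}{(\epsilon_j-\epsilon_l)^2},\qquad \Sigma^{(j)}=\alpha+\sum_{l\ne j}\frac{b_lb_l^\dagger}{\epsilon_j-\epsilon_l}.
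$$

Let $0<\lambda<1$ and $\mu=\lambda^2/(20M)$. Call $j$ *weak* if $\|b_j\|\le\mu$. Call it *regular* if $|\Sigma^{(j)}_{12}|\ge\lambda s_j$ and $R_j\le s_j^2/\lambda$. Call it *good* if it is both.

Given the second row of $B$, the variable $\Sigma^{(j)}_{12}/s_j$ is centred Gaussian. Its variance $U$ is a convex combination of the $B_{2l}^2$. By convexity of $U^{-1/4}$,

$$
\mathrm{Prob}\big(|\Sigma^{(j)}_{12}|<\lambda s_j\big)\le\big\langle\min(1,\lambda U^{-1/2})\big\rangle\le\sqrt\lambda\,\langle U^{-1/4}\rangle\le\sqrt\lambda\,\langle|B_{21}|^{-1/2}\rangle<2\sqrt\lambda.
$$

Together with Markov's inequality for $R_j$, this shows that $j$ is irregular with probability at most $2\sqrt\lambda+M\lambda$. Choose $\lambda$ so that this is at most $\zeta/8$.

Levels are weak independently, with a probability $\pi_0>0$ that depends only on $M$ and $\lambda$. So at least $\pi_0n/2$ are weak, with probability tending to one. Regularity of $j$ does not involve $b_j$, so the mean number of weak irregular levels is at most $\pi_0n\zeta/8$. By Markov's inequality, for large $N$ there are at least $\pi_0n/4$ good levels with probability at least $1-\zeta$.

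Let $j$ be good, and consider the annulus $r_j\le|z-\epsilon_j|\le2r_j$ with $r_j=\mu/s_j$. Its outer radius is less than half the distance to any other level. On it,

$$
\|\Sigma(z)-\Sigma^{(j)}\|\le\xi:=\frac{\|b_j\|^2}{r_j}+4r_jR_j\le\frac{\lambda s_j}{4M}. \tag{16}
$$

The spectrum of $\Sigma^{(j)}$ has diameter at least $2\lambda s_j$. It therefore has a gap longer than $8\xi$, with midpoint $y_0$, say. We adjust $r_j$ slightly, keeping this property, so that both circles avoid the branch points of $z$.

The norms $\|b_l\|$ are fixed by $F$. Hence the first bound in (16) holds, with the same $\xi$, for *every* Hermitian admissible matrix. All these matrices also share the spectrum of $\Sigma(\epsilon_j+r_j)$. For each of them the spectrum of $\Sigma^{(j)}$ is therefore within $2\xi$ of the original one, and at least $2\xi$ away from $y_0$.

It follows that on the annulus no eigenvalue of $\Sigma(z)$ has real part $y_0$. Let $\Pi_+(z)$ be the spectral projector for $\mathrm{Re}\,y>y_0$. Integrating the resolvent identity along the line $\mathrm{Re}\,y=y_0$ gives

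$$
\|\Pi_+(z)\|\le1+\frac1{2\pi}\int_{-\infty}^{\infty}\frac{2\xi\,dt}{4\xi^2+t^2}<2.
$$

Let $\ell_j$ and $\ell_j'$ be the parts of $\mathcal C$ with $\mathrm{Re}\,y>y_0$ above the inner and outer circles. They are homologous cycles, and $\sigma$ reverses them. Their class is therefore $\sum_km^{(j)}_k\mathsf a_k$ for some $m^{(j)}\in\mathbb Z^g$.

Write $z$ and $z'$ for the energies at $p$ and $q$. For generic $q$, the section $\tilde u(q)^Tu(p)/(z-z')$ of $L_e$ has its only pole at $p=q$, by biorthogonality of the eigenvectors of $\Sigma$. Since $\tilde u^Tu=dz$, it is the Szegő kernel up to sign. Fay's identity [13, Cor. 2.12] then gives

$$
\frac{\mathrm{Tr}\,\Pi(p)\Pi(q)}{(z-z')^2}\,dz\,dz'=\mathcal S_e(p,q)\,\mathcal S_{-e}(p,q)=\Omega(p,q)+\sum_{k,l}\partial_k\partial_l\ln\vartheta(e)\,\nu_k(p)\nu_l(q),
$$

where the bidifferential $\Omega$ has no residues and no $\mathsf a$-periods. Integrate over $\ell_j\times\ell_j'$. By (9), for all real $e$ we obtain

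$$
\big|(m^{(j)}\cdot\partial)^2\ln\vartheta(e)\big|=\Big|\oint\!\!\oint\frac{\mathrm{Tr}\,\Pi_+(z)\Pi_+(z')}{(z-z')^2}\,dz\,dz'\Big|\le32\pi^2M.
$$

The real function $t\mapsto\ln\vartheta(e+tm^{(j)})$ has period one, so its derivative is bounded by $16\pi^2M$. Taking $t=\frac12$ in (13), with labels added modulo $2$, we find

$$
w_{\eta+m^{(j)}}\ge e^{-32\pi^2M}\,w_\eta\qquad\text{for all }\eta. \tag{17}
$$

It remains to show that the vectors $m^{(j)}$ of the good levels satisfy at most $M-1$ independent relations modulo $2$. A relation among the disjoint cycles $\ell_j$, $j\in I$, gives a two-colouring of $\mathcal C$ in which the colour changes exactly across these cycles. The colouring is unique up to exchanging the colours.

Let $\mathcal C_0$ be the part of $\mathcal C$ above the exterior of all the discs $|z-\epsilon_j|\le r_j$ with good $j$. It has at most $M$ components. Restricting the colouring to $\mathcal C_0$ thus maps the relations linearly into a space of dimension at most $M-1$ over $\mathbb Z_2$.

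This map is injective. Indeed, let $j\in I$. The eigenvalues of $\Sigma(E)$ do not cross at real $E$, because $\mathcal C$ is smooth. The real arc through $Q_j$ therefore follows the lowest eigenvalue to the left of $\epsilon_j$ and the highest to the right. It joins two points of $\mathcal C_0$, crossing $\ell_j$ once and no other of the cycles. So $\mathcal C_0$ carries both colours.

With probability at least $1-\zeta$ we can therefore select $k\ge\pi_0n/4-M+1$ of the $m^{(j)}$ that are independent modulo $2$. Applying (17) to their $2^k$ subset sums gives

$$
1\ge w_\eta\,\big(1+e^{-32\pi^2M}\big)^k\qquad\text{for every }\eta,
$$

which proves (15). No attempt has been made to optimize $\kappa$.

It follows that, for the GOE with fixed $M\ge2$, any rule for recovering the S-matrix exactly from its phase shifts succeeds with probability tending to zero. The mean missing information $\langle-\sum_\eta w_\eta\ln w_\eta\rangle$ is of exact order $N$, since for large $N$ it lies between $(1-\zeta)\kappa N$ and $g\ln2$.

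To summarize, for orthogonally invariant ensembles with equivalent channels we have found the distribution (14) of the full set of phase shift curves, and the distribution (13) of the S-matrix given these curves. Both are exact at finite $N$ and come from the single identity (12). We have not shown that the missing information per level has a limit as $N\to\infty$. That question remains open, as does the extension to inequivalent channels.
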